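\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{examp}{Example}
\newcommand{\br}{\bar r}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}

\title{\large\bf Strategic Exit in Social Networks:\\ Reciprocity and the Rates of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian communication learning, an agent who makes her decision stops relaying new information, and her exit may cut others off. We show that reciprocal links bound this damage by a universal constant. On every undirected network, with any Gaussian signals, there is an equilibrium in which each agent's loss from error and delay is at most three times what it would be if everybody else relayed forever. If every link has a return path of length at most $\kappa$, the factor is $\kappa+2$, and it is best possible for every $\kappa$. The bound persists under cheap talk and, on undirected networks, has a counterpart for agents who know only their own neighborhoods. It yields a necessary and a sufficient condition for finite population learning in terms of one network statistic, the distance at which most agents find enough information. Without reciprocity, learning can require exponentially faster communication than this statistic indicates.
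\end{abstract}

{\small\noindent\textsc{Keywords:} Social networks, Bayesian communication, optimal stopping, reciprocity, finite population learning, learning rates.}

\section{Introduction}

Much of what people know reaches them through intermediaries, and intermediaries have decisions of their own to make. Someone who has already chosen a product or an investment has little reason to keep asking about it. From then on, nothing new passes through her. The network that actually carries information is therefore thinner than the network of social ties, and how much thinner is decided in equilibrium.

\citet{ABO} model this force with a game in which agents exchange signals until they take an irreversible action. They show that a large society learns when most of its members are close to information hubs, and that equilibrium is then efficient in the limit, although it may be inefficient otherwise. \citet{FTZ12,FTZ15} bring the model to finite populations. Their conditions for learning are expressed through the number of signals that each agent holds in equilibrium. At the end of their paper, \citet{FTZ12} ask for criteria based on summary statistics of the network. They also ask what happens when total information grows slowly with the population, when signals are correlated or unequally precise, and when agents are heterogeneous or know the network only locally.

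These requests lead to a common set of questions. How much information does strategic exit destroy in a given network? For which networks is the graph a reliable guide to what agents can learn in equilibrium? Which statistic of the graph then decides whether learning occurs, and at what rate?

Our answers turn on \emph{reciprocity}. Compare each agent's loss with her loss in the most favorable situation conceivable, in which all other agents relay forever. On every undirected network, there is one equilibrium in which this ratio is at most three for all agents simultaneously. No assumption is made on the size of the network, its degrees, the discount rate or the covariance of the signals. More generally, if every link can be answered by a path of at most $\kappa$ links, the ratio is at most $\kappa+2$. This constant is exact for every $\kappa$, so no finite constant works for all directed networks.

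The reason is that reciprocity pays the intermediary. What she forwards may be nearly worthless to her, but it is pooled downstream with what others forward, and the pooled information comes back. The difficulty is that she may be tempted to leave with something she has heard in the meantime. Her exit lowers the return to others, and the process can unravel. We show that every step of this unraveling identifies a smaller neighborhood whose information is almost as valuable. The unraveling therefore stops at a neighborhood in which waiting is self-enforcing, and the total loss along the way is controlled.

The bound leads to a criterion for learning. We call the distance within which most agents can find enough information the \emph{information radius}. In a reciprocal network, the communication rate needed for finite population learning lies between two multiples of this radius, evaluated at two levels of accuracy. The multiples do not depend on the size or shape of the network. For example, suppose total information is of order $\log n$. A bounded-degree network with two-way links and logarithmic diameter can learn once the communication rate is large compared with $\log n$. A network with one-way links and an information radius of the same order can need a rate of order $n/\log n$ or more.

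The bound concerns a suitable equilibrium, and this cannot be avoided. When signals are weak, immediate exit by everyone is also an equilibrium.

\medskip
\textsc{Relation to Literature.} The closest works are \citet{ABO} and \citet{FTZ12,FTZ15}. Their conditions on network structure are asymptotic, keep the precision of each signal fixed, and ask for many signals within a bounded distance. Our bound holds in each finite network, whether or not learning occurs, and covers signals that are individually too weak to be worth waiting for. To our knowledge, no such bound on the cost of strategic exit was known.

Our reciprocity condition is the local connectedness of \citet{MST}. They combine it with bounded degrees to obtain learning in every equilibrium of a repeated game with observed actions. There, agents never leave, and the conclusion concerns eventual actions. Here, relaying is endogenous, degrees are unrestricted, and the length of the return paths determines an exact worst-case cost. \citet{S26} characterizes consensus by a weaker form of reciprocity. Quantitative results in other learning models include \citet{GJ} for DeGroot updating, \citet{DH} for sequential Bayesian learning, and \citet{HST} for repeated actions.

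Several ideas in the proofs are borrowed. An agent can do nearly as well as a neighbor by following her, which is the imitation principle of \citet{BG} and \citet{GK}. \citet{FTZ12} use an induction along a path to show that the agents upstream of a well-informed agent will wait. We look for an equilibrium inside a set of strategies that is closed under best replies, in the spirit of \citet{BW}, and we use the trembles of \citet{Selten}. Comparing the best equilibrium with an optimum is the subject of the price of stability \citep{ADKTWR}. Our comparison is made agent by agent.

Section 2 describes the game. Section 3 gives the reciprocity bound, its sharpness and its extensions. Section 4 derives conditions and rates for learning, and Section 5 concludes. The proofs are collected in the supplementary materials.

\section{The Model}

We start with an illustration. A central agent has $m$ neighbors, each of whom has $m$ further neighbors. Signals are weak, so that $m$ of them are almost useless while $m^2$ of them almost reveal the state. If all links point toward the center, the middle agents gain too little from listening. They exit at once, and the center learns almost nothing. If the links are two-way, a middle agent who waits can expect all $m^2$ signals in the third round, and moderately patient agents are willing to wait. In a general network, many such centers overlap, and each offers an early exit to agents whom the others need.

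Formally, the agents $\mathcal N=\{1,\dots,n\}$, $n\ge2$, are the nodes of a directed graph $G$. A link $(j,i)$ allows $j$ to send to $i$. Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$, and let
\[
B_{i,l}=\{j: d(j,i)\le l\}.
\]
The state $\theta\sim N(0,1/\rho)$ and the private signals $s_1,\dots,s_n$ are jointly Gaussian, with arbitrary covariance. An agent who chooses the estimate $x$ receives $\psi-(x-\theta)^2$ before discounting. For $S\subseteq\mathcal N$, write
\[
v(S)=\operatorname{Var}(\theta\mid s_j,\ j\in S),\qquad V(S)=\psi-v(S).
\]
These quantities are not random, and $V$ is nondecreasing in $S$. We speak of \emph{standard signals} when $s_i=\theta+z_i$ with independent errors $z_i\sim N(0,1/\bar\rho)$. In that case $v(S)=1/(\rho+\bar\rho|S|)$. Throughout, we impose the counterpart of Assumption 2 of \citet{FTZ12}.

\begin{ass}
$\psi_0:=\min_i V(\{i\})>0$.
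\end{ass}

Communication rounds arrive at Poisson rate $\lambda$, and payoffs are discounted at rate $r$. The discount factor per round is thus $\br=\lambda/(\lambda+r)$. Agent $i$ starts with $I_{i,0}=\{i\}$. After each round $l=0,1,\dots$, every active agent either waits or exits with her posterior mean $x_i$. If she waits, then
\[
I_{i,l+1}=I_{i,l}\cup\bigcup_{j:\,(j,i)\text{ is a link}} I_{j,l}.
\]
If she exits, her set is frozen, although she continues to send it. Denote her exit round by $l_i$ and her final set by $I_i$. Note that $I_{i,l}\subseteq B_{i,l}$ always.

A signal that first reaches an agent in round $l\ge1$ first reached one of her in-neighbors in round $l-1$. Tracing it back gives $l+1$ distinct agents. Hence \emph{nothing new can arrive after round $n-1$}, and we let all remaining agents exit in that round.

\begin{defi}
In the information exchange game, each agent observes which signals each in-neighbor sends her in each round. She chooses when to exit as a possibly random function of these observations. Her payoff is $U_i=\mathbb E[\br^{\,l_i}V(I_i)]$, and her loss is $\psi-U_i$.
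\end{defi}

In this definition, exit depends on the pattern of arrivals and not on the values of the signals. An agent cannot gain by using the values when the others do not. Her posterior variance is $v(I_{i,l})$ whatever the values are, so they could serve only as a randomizing device. The game is finite and has perfect recall, and we use sequential equilibrium \citep{KW}. Our negative results apply to all Nash equilibria.

The benchmark for agent $i$ is her optimal loss when nobody else ever exits:
\[
\Lambda_i=\psi-\max_{l\ge0}w(i,l),\qquad\text{where } w(i,l)=\br^{\,l}V(B_{i,l}).
\]
Her loss is at least $\Lambda_i$ under every strategy profile. With standard signals, $\Lambda_i$ depends on the network only through the numbers $|B_{i,l}|$.

\citet{FTZ12} study the \emph{static} version of the game, in which each $l_i$ is chosen in advance. Their Lemma 1 deduces the existence of a pure equilibrium from supermodularity. However, a neighbor who waits longer may deliver information early, and this lowers the value of later information. The lemma does not hold in general.

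\begin{prop}\label{nopure}
There is a network with standard signals, satisfying Assumption 1, whose static game has no pure-strategy Nash equilibrium.
\end{prop}

We therefore allow randomization, and we cannot appeal to a greatest equilibrium. \citet{FTZ12} also cap $l_i$ at the largest finite distance to $i$. Proposition \ref{nopure} holds with or without this cap. We do not impose it, because signals may have to take detours.

\section{Reciprocity and the Cost of Exit}

\subsection{The Reciprocity Bound}

\begin{defi}
For an integer $\kappa\ge1$, a network is $\kappa$-reciprocal if $d(i,j)\le\kappa$ for every link $(j,i)$.
\end{defi}

The undirected networks are exactly the $1$-reciprocal ones. In a $\kappa$-reciprocal network, $d(i,j)\le\kappa\,d(j,i)$ for all $i$ and $j$. Put
\[
e(0)=0,\qquad e(l)=l+(\kappa+1)(l-1)\quad\text{for } l\ge1.
\]

\begin{theo}\label{main}
On every $\kappa$-reciprocal network, the information exchange game has a sequential equilibrium in which, for all agents $i$ and all $l\ge0$,
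\begin{equation}\label{bound}
U_i\ \ge\ \br^{\,e(l)}V(B_{i,l})
\qquad\text{and}\qquad
V(I_i)\ \ge\ \br^{\,e(l)}V(B_{i,l})\quad\text{almost surely.}
\end{equation}
In particular,
\begin{equation}\label{loss}
\Lambda_i\le\psi-U_i\le(\kappa+2)\Lambda_i
\qquad\text{and}\qquad
v(I_i)\le(\kappa+2)\Lambda_i\quad\text{almost surely.}
\end{equation}
\end{theo}

On an undirected network, then, strategic exit need cost no more than making every round three times as long. A single equilibrium serves all agents, so its total loss is also within a factor $\kappa+2$ of what a planner could achieve. Moreover, the guarantee on accuracy holds with probability one even though agents may randomize. The exponent $e(l)$ cannot be lowered for any $\kappa$ and $l\ge2$.

\begin{theo}\label{sharp}
Fix $\kappa\ge1$, $l\ge2$, $\br\in(0,1)$ and $\gamma>0$.
\begin{itemize}
\item[(a)] There is a game on a $\kappa$-reciprocal network, with an agent $i$, such that every Nash equilibrium has
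$U_i\le(1+\gamma)\,\br^{\,e(l)}V(B_{i,l})$.
\item[(b)] The same holds with standard signals if $e(l)$ is replaced by $l+\kappa(l-1)$.
\end{itemize}
Consequently, the factor $\kappa+2$ in the bound on $\psi-U_i$ is optimal. For standard signals, the optimal factor is at least $\kappa+1$.
\end{theo}

The construction behind Theorem \ref{main} uses the following notion.

\begin{defi}[\textsc{Stable Center}]\label{stable}
A pair $(h,L)$ of an agent and a round $0\le L\le n-1$ is a stable center if
\[
w(u,l)<\br^{\,d(h,u)}\,w(h,L)\qquad\text{for all agents } u \text{ and all } l\ge0 \text{ with } l+d(u,h)<L.
\]
\end{defi}

Agent $h$ collects all of $B_{h,L}$ by round $L$ if every $u$ stays until round $L-d(u,h)$. The right-hand side is the value to $u$ of having this collection sent back to her. Stability says that it exceeds anything she could get by leaving too soon.

Let the \emph{aspiration} of $u$ be the largest value that she is offered by any stable center. We prove three facts. First, reciprocity makes every aspiration at least as large as the right-hand side of \eqref{bound}. Second, if no agent exits before she has had a chance to earn her aspiration, then every agent gets such a chance, whatever else happens. Third, some equilibrium has this property. The aspirations are explicit, so we never need to solve for what agents do after reaching them.

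\subsection{Local Knowledge, Cheap Talk and General Signals}

Because the construction asks little of the agents, it survives the removal of several assumptions of the model.

\begin{theo}\label{robust}
\begin{itemize}
\item[(a)] \textsc{Local knowledge.} Fix an integer $1\le T\le n-1$. Suppose that a common prior on a finite set, independent of the state and the signals, selects an undirected network, preferences $\br_i\in[\br,1)$ and $\psi_i\in(v(\{i\}),\psi]$, and a private type for each agent. Suppose that each type reveals at least the agent's own preferences and the subgraph induced by $B_{i,2T}$. Then there is a sequential equilibrium in which, almost surely,
\[
v(I_i)\le\psi-\br^{\,3l-2}V(B_{i,l})\qquad\text{for all } i \text{ and } 1\le l\le T.
\]
The loss $\psi_i-U_i$, conditional on the type of $i$, obeys the same bound.
\item[(b)] \textsc{Cheap talk.} Suppose that in each round every agent may send each out-neighbor an arbitrary unverifiable vector in $\mathbb R^n$. There is no last round, and never exiting pays zero. On every $\kappa$-reciprocal network, this game has a pure Nash equilibrium that satisfies \eqref{bound}. In it, every reported signal is reported truthfully, and $I_i$ consists of $i$ and the signals reported to her.
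\item[(c)] \textsc{General signals.} Let $V$ be any nondecreasing set function that is positive on nonempty sets. On every $\kappa$-reciprocal network, the static game has a mixed Nash equilibrium that satisfies the payoff bound in \eqref{bound}. If a pure Nash equilibrium violates this bound, then some coalition can deviate so that all its members strictly gain.
\end{itemize}
\end{theo}

In part (a), the agents may be arbitrarily uncertain about the rest of the network and about each other's preferences. The equilibrium in part (b) is an explicit schedule of reports and uses no punishments. Part (c) covers arbitrary signal distributions and any common decision problem with positive payoffs, provided exit rounds are chosen in advance.

\section{Finite Population Learning and the Rates}

\subsection{Finite Population Learning}

Following \citet{FTZ12}, for $\eps>0$ and $\beps,\delta\in(0,1)$, an equilibrium achieves \emph{$(\eps,\beps,\delta)$-learning} if
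\begin{equation}\label{fail}
\mathbb P\Big(\frac1n\sum_{i=1}^n\mathbf 1\{|x_i-\theta|>\eps\}\ge\beps\Big)\le\delta.
\end{equation}
The following statistic involves neither an equilibrium nor the agents' preferences.

\begin{defi}[\textsc{Information Radius}]
For $\eta,q>0$, the information radius $D(\eta,q)$ is the least $l\ge0$ such that $v(B_{i,l})\le\eta$ for all but at most $qn$ agents $i$. It is infinite if there is no such $l$.
\end{defi}

With standard signals, this is the number of steps within which most agents can be reached by $(\eta^{-1}-\rho)/\bar\rho$ people.

\begin{theo}\label{criterion}
\begin{itemize}
\item[(a)] On a $\kappa$-reciprocal network, the equilibrium of Theorem \ref{main} achieves $(\eps,\beps,\delta)$-learning if
\[
\frac\lambda r\ \ge\ \frac{(\kappa+2)\psi}{\eta}\,D\Big(\eta,\frac\beps2\Big),\qquad\text{where }\ \eta=\frac{\eps^2}{4\log(2/(\beps\delta))}.
\]
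\item[(b)] On any network, no Nash equilibrium achieves $(\eps,\beps,\delta)$-learning if
\[
1+\frac\lambda r\ <\ \frac1{\log(2\psi/\psi_0)}\,D\Big(\eps^2,\frac{7\psi(\beps+\delta)}{\psi_0}\Big).
\]
\end{itemize}
\end{theo}

Apart from $\kappa$ and $\psi_0$, the network and the signals enter these conditions only through the information radius. Part (b) reflects the time that signals need to travel. Part (a) says that, under reciprocity, incentives add no obstacle of a larger order.

\subsection{Perfect Learning and the Rates}

Consider a society $\{G_n\}$ of $\kappa$-reciprocal networks, with $\kappa$ and $\psi$ fixed and $\psi_0$ bounded away from zero. The signals and the communication speed $\omega_n=\lambda_n/r\ge1$ may vary with $n$. Let $\delta_n$ denote the probability in \eqref{fail}. We say that \emph{perfect learning} occurs if $\delta_n\to0$ for all $\eps$ and $\beps$. Write $\bar\Lambda_n=n^{-1}\sum_i\Lambda_i$.

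\begin{coro}\label{rates}
\begin{itemize}
\item[(a)] Perfect learning occurs under some equilibria if $D_n(\eta,q)=o(\omega_n)$ for all $\eta,q>0$, and only if $D_n(\eta,q)=O(\omega_n)$ for all $\eta,q>0$.
\item[(b)] The smallest average loss in equilibrium lies between $\bar\Lambda_n$ and $(\kappa+2)\bar\Lambda_n$. It tends to zero if and only if $D_n(\eta,q)=o(\omega_n)$ for all $\eta,q>0$.
\item[(c)] Under the equilibria of Theorem \ref{main}, the learning rate satisfies
\[
\delta_n\le\frac1{n\beps}\sum_{i=1}^n\exp\Big(-\frac{\eps^2}{2(\kappa+2)\Lambda_i}\Big).
\]
\end{itemize}
\end{coro}

The examples below have standard signals, with $\rho=1$ and $\psi=2$.

\begin{examp}[\textsc{Lattices}]
$G_n$ is the undirected torus of a fixed dimension $k$, and $\bar\rho=1$.
\end{examp}

Here $\psi-w(i,l)$ is of order $\min\{1,l/\omega_n\}+(l+1)^{-k}+1/n$. Minimizing over $l$ shows that the best equilibrium loss has the exact order $\omega_n^{-k/(k+1)}+1/n$.

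\begin{examp}[\textsc{Logarithmic Total Information}]\label{logex}
$G_n$ is undirected, and $\bar\rho=(\log n)/n$.
\end{examp}

For fixed $\eta,q<1$, an agent now needs of order $n/\log n$ signals. The critical speed for perfect learning is therefore of order $(n/\log n)^{1/k}$ on the torus. It is of order $\log n$ on every network with bounded degrees and logarithmic diameter.

This example also shows why Theorem \ref{main} cannot hold for all equilibria. Suppose that agent $i$ has at most $\Delta$ in-neighbors and that all of them exit at once. Waiting gives her at most $\br\,(V(\{i\})+\Delta\bar\rho)$. Since $V(\{i\})>1$, she strictly prefers to exit at once whenever
\begin{equation}\label{weak}
\Delta\,\bar\rho\,\omega_n\le1.
\end{equation}
With bounded degrees, immediate exit by everyone thus remains a Nash equilibrium up to speeds of order $n/\log n$.

\begin{examp}[\textsc{Two Trees Joined at the Root}]
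Let $\bar\rho=(\log n)/n$. About $n/\sqrt{\log n}$ agents form a balanced binary tree with links directed toward the root. The remaining agents form a second balanced binary tree, with the same root and links directed away from it.
\end{examp}

The first tree holds a diverging amount of information, and almost every agent is within $O(\log n)$ steps of all of it. The information radius is thus of order $\log n$. However, the network is acyclic and its in-degrees are at most two. By induction along the links, \eqref{weak} shows that everybody exits at once in \emph{every} equilibrium as long as $\omega_n\le n/(2\log n)$. Making the links two-way leaves the order of the radius unchanged, and lowers the critical speed to order $\log n$.

\section{Remarks and Further Research}

We have shown that the worst-case cost of strategic exit, in the equilibrium most favorable to an agent, is determined by the length of return paths. When these paths are short, the growth of neighborhoods determines each agent's best equilibrium loss up to a constant, and the information radius determines the order of the communication speed needed for learning.

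Some questions remain. For standard signals, we have only placed the optimal constant between $\kappa+1$ and $\kappa+2$. Corollary \ref{rates}(a) does not decide the boundary case in which the radius and the speed are of the same order. That case includes the fixed-speed societies for which \citet{FTZ12} give a sufficient condition. Finally, with non-Gaussian signals, an agent who may revise her exit time will respond to the values she sees. Theorem \ref{robust}(c) does not cover this behavior, and we do not know under which conditions a universal constant survives it.

\newpage
\section*{Supplementary Materials}

\begin{proof}[\textsc{Proof of Proposition \ref{nopure}}]
A \emph{$(k,M)$-feeder} into an agent is a directed path of $k$ relays, the last of whom links to that agent. The first relay receives links from $M$ further agents, who have no incoming links. Link two agents $i$ and $j$ in both directions. Attach a $(1,11)$-feeder and a $(2,49)$-feeder to $i$, and a $(3,200)$-feeder to $j$. Then $n=268$.

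Take $\rho=\psi=1$, $\bar\rho=10^{-5}$ and $\br=1/4$. Exiting in round $l$ with $k$ signals pays $\bar\rho k4^{-l}/(1+\bar\rho k)$. The denominator lies in $[1,1.003]$, and every best reply below wins by more than one percent. We may therefore compare the numbers $k4^{-l}$.

Consider a pure equilibrium. By induction, the $t$-th relay of a feeder exits in round $t$. Indeed, she holds $l+1$ signals in each round $l<t$, and $M+t\ge3\cdot4^t$ signals from round $t$ on.

Agent $j$ can hold at most $1,3,6,19$ signals in rounds $0,1,2,3$. In round $4$ she can hold $268$ signals if $l_i\ge3$, and at most $219$ otherwise. Later rounds pay at most $268/1024$. Since $219<256<268$, her best reply is $4$ if $l_i\ge3$, and $0$ otherwise.

If $l_j=0$, the counts for agent $i$ are $1,4,16,65,65,\dots$, so her best reply is $3$. If $l_j=4$, they are $1,4,17,67,68,268,268,\dots$, so her best reply is $2$. Neither case is consistent with the best reply of $j$.
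\end{proof}

We prove Theorem \ref{main} and Theorem \ref{robust}(a) together, through three lemmas. The network is $\kappa$-reciprocal. Fix $1\le T\le n-1$, with $T=n-1$ for Theorem \ref{main}, and define the aspirations
\[
a_u=\max\big\{\br^{\,d(h,u)}w(h,L):\ (h,L)\text{ is a stable center},\ L\le T,\ d(h,u)\le\kappa T\big\}.
\]
The pair $(u,0)$ is always stable, so $a_u\ge w(u,0)>0$.

\begin{lem}\label{descent}
For every $i$ and $0\le l\le T$, we have $a_i\ge\br^{\,e(l)}V(B_{i,l})$.
\end{lem}

\begin{proof}
The case $l=0$ was just noted. Let $l\ge1$, and start from $(h_0,L_0)=(i,l)$. If $(h_k,L_k)$ is not stable, let $(h_{k+1},L_{k+1})$ be a pair that violates the inequality in Definition \ref{stable}, and put $d_k=d(h_{k+1},h_k)$. By reciprocity,
\[
L_{k+1}+d_k\le L_k-1,\qquad
w(h_{k+1},L_{k+1})\ge\br^{\,d(h_k,h_{k+1})}w(h_k,L_k)\ge\br^{\,\kappa d_k}w(h_k,L_k).
\]
The rounds $L_k$ strictly decrease, so the process ends at a stable center $(h,L)$ with $L\le T$. Let $R=\sum_kd_k$, which is zero if no step is taken. Summing the first inequality gives $R\le l-1$. Also $d(h,i)\le R\le\kappa T$, and $w(h,L)\ge\br^{\,\kappa R}w(i,l)$. Hence
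\[
a_i\ge\br^{\,d(h,i)}w(h,L)\ge\br^{\,(\kappa+1)(l-1)}w(i,l)=\br^{\,e(l)}V(B_{i,l}).\qedhere
\]
\end{proof}

Say that $u$ is \emph{satisfied in round $l$} if $l\le l_u$ and $\br^{\,l}V(I_{u,l})\ge a_u$. An exit in a round $l<n-1$ is \emph{premature} if the agent has not been satisfied in any round up to and including $l$.

\begin{lem}\label{met}
In every play without a premature exit, each agent is satisfied in some round.
\end{lem}

\begin{proof}
\textsc{Step 1.} Let $(h,L)$ be stable with $L\le T$. We claim that $l_h\ge L$ and $I_{h,L}=B_{h,L}$. If $l+d(u,h)<L$, then $d(h,u)\le\kappa T$, and so
\begin{equation}\label{early}
w(u,l)<\br^{\,d(h,u)}w(h,L)\le a_u.
\end{equation}
Since $I_{u,l}\subseteq B_{u,l}$, agent $u$ is not satisfied in any such round. Therefore $l_u\ge L-d(u,h)$ for all $u\in B_{h,L}$. Now take $j\in B_{h,L}$ and a shortest path $j=u_0,u_1,\dots,u_t=h$, so that $t\le L$. Then $l_{u_k}\ge L-(t-k)\ge k$. By induction, $j\in I_{u_k,k}$ for every $k$. This proves the claim.

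\textsc{Step 2.} We treat the agents in decreasing order of $a_u$. Let $(h,L)$ attain the maximum that defines $a_u$. If $h=u$, then $u$ is satisfied in round $L$ by Step 1. Otherwise, let $p$ be the predecessor of $u$ on a shortest path from $h$ to $u$. Then $a_p\ge a_u/\br>a_u$, so $p$ is satisfied in some round $l$.

Suppose that $u$ has not been satisfied by round $l$. If $l<n-1$, she must take part in round $l+1$. Then $I_{u,l+1}\supseteq I_{p,l}$, and
\[
\br^{\,l+1}V(I_{u,l+1})\ge\br\,a_p\ge a_u.
\]
If $l=n-1$, she has been active throughout. Nothing new could arrive in a round $n$, so $I_{u,n-1}\supseteq I_{p,n-1}$. She is then satisfied in round $n-1$, contrary to the supposition.
\end{proof}

The next lemma applies both to the original game, where $\br_u=\br$ and $\psi_u=\psi$, and to the game of Theorem \ref{robust}(a). In the latter, $\kappa=1$, and aspirations and satisfaction are computed from $\br$, $\psi$ and the realized network. Every agent knows her own aspiration. Indeed, the stability and the value of $(h,L)$ depend only on the subgraph induced by $B_{h,L}$, and $B_{h,L}\subseteq B_{u,2T}$ for every pair that enters the definition of $a_u$.

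\begin{lem}\label{equil}
There is a sequential equilibrium in which, for every $u$, we have $V(I_u)\ge a_u$ almost surely, and the loss of $u$ conditional on her type is at most $\psi-a_u$.
\end{lem}

\begin{proof}
Write the game in extensive form, with the decisions of each round taken in a fixed order and unobserved within the round. Whether an exit would be premature is determined by the mover's information set. Call a node \emph{clean} if no premature exit precedes it. Call an information set \emph{protected} if it contains a clean node and an exit there would be premature. The first premature exit in any play occurs at a protected set. Hence a node is clean exactly when the path to it contains no exit at a protected set.

\textsc{Step 1: Construction.} Let $K$ exceed the number of decisions in any play, and let $0<\xi<1/2$. Treat each information set as a separate player who has the payoff of its owner and chooses a probability of exit. Fix this probability at $\xi^K$ on protected sets, and restrict it to $[\xi,1-\xi]$ elsewhere. The payoffs are multilinear, so this game has a Nash equilibrium $\sigma^\xi$ by Kakutani's theorem. It is completely mixed. Let $\mu^\xi$ be the beliefs given by Bayes' rule. Along a subsequence $\xi\to0$, the pair $(\sigma^\xi,\mu^\xi)$ converges to a consistent assessment $(\sigma,\mu)$. At every protected set, $\sigma$ waits with probability one.

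In a finite game with perfect recall, a consistent assessment is a sequential equilibrium if no player can gain, at any information set, by changing her action at that set alone \citep{HJS}. We check this condition.

\textsc{Step 2: Unprotected sets.} Suppose that one action is strictly worse than the other under $(\sigma,\mu)$. By continuity it is strictly worse under $(\sigma^\xi,\mu^\xi)$ for small $\xi$. It then has probability $\xi$ under $\sigma^\xi$, and probability zero under $\sigma$. So $\sigma$ passes the test. In particular, the continuation payoff at an unprotected set is at least the payoff from exiting there.

\textsc{Step 3: Protected sets.} Under $\sigma^\xi$, every clean node has probability at least $c\,\xi^{K-1}$, where $c>0$ is the least positive probability in the prior. Every other node has probability at most $\xi^K$. At a protected set, $\mu$ is therefore concentrated on clean nodes.

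Let the set belong to agent $u$ in round $l$. From a clean node, $\sigma$ generates a play without premature exits. By Lemma \ref{met}, $u$ is first satisfied in some random round $l'>l$. In that round she either must exit or is at an unprotected set. By consistency and perfect recall, her beliefs there are the Bayesian update of her present beliefs. By Step 2, waiting is thus worth at least the expectation of $\br_u^{\,l'}(\psi_u-v')$, where $v'=v(I_{u,l'})$. Put $v_0=v(I_{u,l})$. In every realization,
\[
\br^{\,l'}(\psi-v')\ge a_u>\br^{\,l}(\psi-v_0).
\]
Since $\br_u\ge\br$ and $v'<\psi_u\le\psi$, it follows that
\[
\br_u^{\,l'-l}(\psi_u-v')\ \ge\ \br^{\,l'-l}(\psi-v')-(\psi-\psi_u)\ >\ \psi_u-v_0.
\]
Waiting is strictly better than exiting, so $(\sigma,\mu)$ is a sequential equilibrium.

\textsc{Step 4: The bounds.} Under $\sigma$, no exit is premature. Let $l'$ be the first round in which $u$ is satisfied, and again put $v'=v(I_{u,l'})$. Then $V(I_u)\ge V(I_{u,l'})\ge a_u$. By Step 2, her conditional loss is at most the conditional expectation of
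\[
\psi_u-\br_u^{\,l'}(\psi_u-v')\ \le\ (1-\br^{\,l'})\psi_u+\br^{\,l'}v'\ \le\ \psi-\br^{\,l'}(\psi-v')\ \le\ \psi-a_u.\qedhere
\]
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{main} and Theorem \ref{robust}(a)}]
Lemmas \ref{descent} and \ref{equil} give Theorem \ref{robust}(a), since $e(l)=3l-2$ when $\kappa=1$ and $l\ge1$. They also give \eqref{bound} for $l\le n-1$. Larger values of $l$ follow because $B_{i,l}=B_{i,n-1}$. Finally, $e(l)\le(\kappa+2)l$, and $1-y^{\kappa+2}\le(\kappa+2)(1-y)$ for $y\in[0,1]$. Hence
\begin{equation}\label{linear}
\psi-\br^{\,e(l)}V(B_{i,l})\le v(B_{i,l})+(\kappa+2)(1-\br^{\,l})V(B_{i,l})\le(\kappa+2)\big(\psi-w(i,l)\big).
\end{equation}
Minimizing over $l$ proves \eqref{loss}.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{sharp}}]
To \emph{close} a link $(j,k)$ means to add a directed path of length $\kappa$ from $k$ to $j$ through $\kappa-1$ new agents. Closing every link of a network gives a $\kappa$-reciprocal network, because each link then lies on a cycle of length $\kappa+1$. Put $\psi=1$ and $L=l+\kappa(l-1)$, and choose $y$ with
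\[
\br^{\,L}<y<\min\{1,(1+\gamma)\br^{\,L}\}.
\]

(a) Take two directed paths of length $l$, from agents $p$ and $q$, that meet only at their common end $i$. Close all their links. Let $u$ be the successor of $q$. Then $d(p,u)=L$ and $d(u,i)=l-1$, and $(q,u)$ is the only link out of $q$. Let
\[
s_p=\theta+Z,\qquad s_q=Z,\qquad s_u=\theta+z,
\]
where $\theta$, $Z$ and $z$ are independent Gaussian variables. All other signals are independent noise. Choose $\rho$ so that $0<V(\emptyset)<\br^{\,l-1}y$, and choose the variance of $z$ so that $V(\{u\})=y$. Note that $V(B_{i,l})=1$.

Before round $L$, agent $u$ can learn nothing more about $\theta$. From round $L$ on, her payoff is at most $\br^{\,L}<y$. So she exits in round $0$ in every Nash equilibrium, and $s_q$ never leaves $q$. Therefore
\[
U_i\le\max\big\{V(\{p\}),\ \br^{\,l-1}V(\{p,u\})\big\}.
\]
As the variance of $Z$ grows, the right-hand side tends to $\br^{\,l-1}y<(1+\gamma)\br^{\,e(l)}$.

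(b) Take $m$ directed paths of length $l-1$, from agents $u_1,\dots,u_m$, that meet only at their common end $i$. Give each $u_k$ links from $m$ new agents, and close all links. These $m$ agents and the new agents on their return paths form the $k$-th \emph{block}. Choose $\rho$ so that $V(\emptyset)=y$, put $\bar\rho=m^{-3/2}$, and let $m\to\infty$. Sets of $O(m)$ signals have value $y+o(1)$. On the other hand, $|B_{i,l}|\ge m^2$, so $V(B_{i,l})\to1$.

Each block has $\kappa m$ agents, and $O(m)$ agents lie outside all blocks. A path to $u_k$ from any block other than her own has length at least $L$. Hence waiting gives $u_k$ at most $\max\{\br\,(y+o(1)),\br^{\,L}\}$, which is less than $y$ for large $m$. Every $u_k$ therefore exits in round $0$, and no signal leaves a block. It follows that $U_i\le y+o(1)$, which proves the claim.

For the last statement, let $E$ denote the exponent in (a) or (b). Letting $\gamma\to0$ in the constructions gives $\psi-U_i\ge1-\br^{\,E}-o(1)$ and $\Lambda_i\le1-\br^{\,l}+o(1)$. As $\br\to1$, the ratio $(1-\br^{\,E})/(1-\br^{\,l})$ tends to $E/l$. As $l\to\infty$, this tends to $\kappa+2$ in (a) and to $\kappa+1$ in (b).
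\end{proof}

For the rest of Theorem \ref{robust}, we turn the stable centers into a schedule. Take $T=n-1$. Like Lemma \ref{descent}, the next lemma uses only that $V$ is positive and nondecreasing.

\begin{lem}\label{schedule}
There are integers $0\le m_u\le n-1$ and $t_u\ge m_u$, sets $A_u$, and numbers $b_u\ge a_u$ with the following properties.
\begin{itemize}
\item[(i)] $m_j\ge m_u-1$ for every link $(j,u)$.
\item[(ii)] $w(u,l)<b_u$ for $l<m_u$, and $w(u,m_u)\le b_u\le\br^{\,t_u}V(A_u)$.
\item[(iii)] Either $u$ is a root, meaning that $t_u=m_u$, $A_u=B_{u,m_u}$ and $b_u=w(u,m_u)$, or $u$ has an in-neighbor $p$, her parent, with $t_u=t_p+1$, $A_u=A_p$ and $b_u\le\br\,b_p$.
\end{itemize}
\end{lem}

\begin{proof}
With the convention $\br^{\,\infty}=0$, put
\[
m_u=\max\{L-d(u,h):(h,L)\text{ is a stable center}\},\qquad b_u=\max_h\br^{\,d(h,u)}w(h,m_h).
\]
Property (i) is the triangle inequality. By \eqref{early}, $w(u,l)<a_u$ for $l<m_u$.

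Let $(h,L)$ attain $a_u$. Since $T=n-1$, the definition of $a_u$ admits all stable centers at finite distance, and so $a_u\ge\br^{\,d(h,u)}a_h$. This gives $a_h\le w(h,L)$, which rules out $L<m_h$. As $m_h\ge L$ by definition, we get $m_h=L$. Hence $b_u\ge a_u$.

If $b_u=w(u,m_u)$, make $u$ a root. Otherwise $b_u$ is attained at some $h\ne u$, and we let the parent be the predecessor $p$ of $u$ on a shortest path from $h$. Then $b_u\le\br\,b_p$, so the parent relation has no cycles, and (iii) defines $t_u$ and $A_u$ recursively. By induction, $\br^{\,t_u}V(A_u)\ge b_u$ and $A_u\subseteq B_{u,t_u}$. Thus $w(u,t_u)\ge b_u$, which forces $t_u\ge m_u$.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{robust}(b)}]
Consider the following profile. In each round $1\le l\le m_u$, every in-neighbor $j$ of $u$ reports to her the signals in $B_{j,l-1}$. In round $t_u$, the parent of $u$, if she has one, reports the signals in $A_u$. All other coordinates of the messages are zero and are ignored. Each agent records her own signal and the first scheduled report of every other signal, breaking ties by a fixed rule. She forwards the recorded values, and exits in round $t_u$ with the corresponding posterior mean.

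By (i), (iii) and induction on the round, every sender holds what she is due to send. The signals scheduled to reach $u$ by round $l$ are
\[
S_{u,l}=B_{u,\min\{l,m_u\}}\quad\text{for } l<t_u,\qquad S_{u,l}=B_{u,m_u}\cup A_u\quad\text{for } l\ge t_u.
\]
By (ii), $\br^{\,l}V(S_{u,l})$ is largest at $l=t_u$, where it is at least $b_u\ge a_u$. Lemma \ref{descent} now gives \eqref{bound}.

Suppose that $u$ alone deviates, in her messages, her exit round or her estimate. The others only copy numbers according to the schedule. So every report that $u$ receives by round $l$ is either the true value of a signal in $S_{u,l}$ or a number that she herself sent earlier. By induction, her history through round $l$ is a function of the signals in $S_{u,l}$ and her own randomization. Conditional on exiting in round $l$, her mean squared error is therefore at least $v(S_{u,l})$. Her payoff is at most $\max_l\br^{\,l}V(S_{u,l})$, and the deviation does not pay.
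\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{robust}(c)}]
Restrict each agent $u$ to the rounds $m_u,\dots,n-1$, and take a mixed Nash equilibrium of the restricted game. By (i) and induction on $l$, every restricted profile has $I_{u,l}=B_{u,l}$ for $l\le m_u$. Thus $U_u\ge w(u,m_u)$.

Next we show that
\begin{equation}\label{imitate}
U_u\ge\br\,U_j\qquad\text{for every link }(j,u).
\end{equation}
Let $l$ be the earliest round in the support of the strategy of $j$. Then $U_j=\br^{\,l}\,\mathbb E V(I_{j,l})$, and $I_{j,l}$ is the same for all actions in that support. Agent $u$ may switch to round $l+1$, since $l+1\ge m_u$. She is then active in all rounds up to $l$, so the switch can only enlarge $I_{j,l}$, and she obtains $I_{u,l+1}\supseteq I_{j,l}$. If $l=n-1$, she obtains the same signals by choosing $n-1$. This proves \eqref{imitate}.

By (iii) and induction from the roots, $U_u\ge b_u$ for all $u$. An excluded round $l<m_u$ pays at most $w(u,l)<b_u$. The profile is therefore an equilibrium of the unrestricted game, and Lemma \ref{descent} gives the bound.

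Finally, take a pure equilibrium of the unrestricted game that violates the bound. Then $C=\{u:U_u<b_u\}$ is nonempty. Inequality \eqref{imitate} holds by the same argument, so the parent of a member of $C$ is also a member. By (ii), every agent outside $C$ has $l_u\ge m_u$. Let each member $u$ switch to $t_u$. Now every agent waits at least until round $m_u$. By induction from the roots, each member holds $A_u$ in round $t_u$ and earns at least $b_u>U_u$. Replacing every $t_u>n-1$ by $n-1$ leaves all final sets unchanged and can only raise these payoffs.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{criterion}}]
Exit rounds and final sets are independent of the state and the signal values. Conditional on them, $x_i-\theta\sim N(0,v(I_i))$. In particular,
\begin{equation}\label{tail}
\mathbb P(|x_i-\theta|>\eps\mid I_i)\le\exp\Big(-\frac{\eps^2}{2v(I_i)}\Big).
\end{equation}

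(a) Let $l=D(\eta,\beps/2)$, and call $i$ \emph{good} if $v(B_{i,l})\le\eta$. Since $1-\br^{\,l}\le lr/\lambda$, inequalities \eqref{bound} and \eqref{linear} show that every good agent has
\[
v(I_i)\le\eta+(\kappa+2)\psi\,lr/\lambda\le2\eta\quad\text{almost surely.}
\]
By \eqref{tail}, she errs by more than $\eps$ with probability at most $\beps\delta/2$. The event in \eqref{fail} requires at least $\beps n/2$ good agents to err. By Markov's inequality, its probability is at most $\delta$.

(b) Put $H=(1+\lambda/r)\log(2\psi/\psi_0)$. Since $\log(1/\br)\ge1-\br=1/(1+\lambda/r)$, we have $\br^{\,H}\psi\le\psi_0/2$. Every agent can exit at once, so in any Nash equilibrium
\[
\psi_0\le U_i\le\psi\,\mathbb P(l_i\le H)+\psi_0/2.
\]
Thus $\mathbb P(l_i\le H)\ge\psi_0/(2\psi)$. A standard normal variable exceeds one in absolute value with probability greater than $2/7$. Hence an agent with $v(B_{i,\lfloor H\rfloor})>\eps^2$ errs by more than $\eps$ with probability at least $\psi_0/(7\psi)$. Under $(\eps,\beps,\delta)$-learning, the expected fraction of agents who err is at most $\beps+\delta$. The fraction of agents with $v(B_{i,\lfloor H\rfloor})>\eps^2$ is then at most $q=7\psi(\beps+\delta)/\psi_0$. This means that $D(\eps^2,q)\le H$, contrary to the hypothesis.
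\end{proof}

\begin{proof}[\textsc{Proof of Corollary \ref{rates}}]
(a) The equilibrium of Theorem \ref{main} does not depend on the tolerances, so sufficiency follows from Theorem \ref{criterion}(a). For necessity, apply Theorem \ref{criterion}(b) with $\eps^2=\eta$, and with $\beps$ and $\delta$ so small that $7\psi(\beps+\delta)/\psi_0\le q$ for all $n$.

(b) The first statement is the average of \eqref{loss}. For the second, fix $\eta>0$ and $0<q<1$, and write $D=D_n(\eta,q)$. We claim that
\[
q\min\{\eta,\ \psi(1-\br^{\,D})\}\ \le\ \bar\Lambda_n\ \le\ \eta+\psi D/\omega_n+q\psi.
\]
For the upper bound, use $l=D$ for the agents with $v(B_{i,D})\le\eta$, and $\Lambda_i\le\psi$ for the others. The lower bound is trivial if $D=0$. Otherwise, more than $qn$ agents have $v(B_{i,l})>\eta$ for all $l<D$. Such an agent loses more than $\eta$ by exiting before round $D$, and at least $\psi(1-\br^{\,D})$ by exiting in round $D$ or later. This proves the claim. Since $\br^{\,D}\le\exp(-D/(2\omega_n))$, it follows that $\bar\Lambda_n\to0$ exactly when $D_n(\eta,q)=o(\omega_n)$ for all $\eta$ and $q$.

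(c) Combine \eqref{loss} and \eqref{tail} with Markov's inequality.
\end{proof}

\end{document}
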